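# Learning by Imitation in Linear Quadratic Deep Structured Games: The Exact Stability Threshold of Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear quadratic (LQ) deep structured game, players may learn by imitation: one player takes a policy gradient step and the others copy the result. When the population is large and coupled through costs, the two equilibrium gains solve two ordinary regulator problems. We ask how different these problems may be before imitation fails. Let $\kappa$ be the condition number of one set of cost weights relative to the other, and let $\gamma$ be the discount factor. For actions of dimension at least two, natural policy gradient is locally convergent in all such games if and only if $\kappa\le 1/q(\gamma)$, where $q$ is Jacobi's elliptic nome. For scalar actions, the exact threshold is $\exp(\pi^2/(2\operatorname{artanh}\sqrt\gamma))$. Both thresholds are independent of the dynamics and the state dimension. Plain policy gradient has the same thresholds when run in steady state, but it can fail for every $\kappa>1$ when restarted from a fixed distribution. The failures occur for every number of players. The main tool is a sharp Schwarz lemma for matrix spectral factors.

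## I. Introduction

Policy gradient methods converge globally for the LQ regulator [3], and suitable variants do so for zero-sum LQ games [4]. In nonzero-sum games, they can avoid Nash equilibria altogether [5]. Roudneshin, Arabneydi and Aghdam [1] proposed a way around this difficulty for LQ deep structured games [2]: a single learner follows the gradient of its own cost, and all other players imitate it.

A policy in [1] has two gains. The *local gain* acts on a player's deviation from the population average, and the *deep gain* acts on the average itself. In a large cost-coupled population, each equilibrium gain solves its own standard Riccati equation, so learning appears to split into two regulator problems. It does not. When the learner perturbs its deep gain, the resulting deviation is regulated by its local gain. The learner therefore observes one regulator problem through the closed loop of the other. We determine exactly how much mismatch between the two problems can be tolerated.

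Convergence in nonzero-sum LQ games is known on finite horizons under sufficient noise [6], and for distributed policies under pairwise symmetric interactions [7]. The closest work on the infinite horizon is [8], which derives the Jacobian of gradient play and shows that preconditioning can decide convergence. There, (a) the stability conditions concern the Jacobian at an equilibrium; (b) for general games they are only sufficient; and (c) the onset of oscillation is located numerically. In our more structured class, (a') the condition is read from the cost matrices and the discount factor; (b') its constant is the best possible; and (c') unstable games are constructed analytically. Our results also correct the global convergence claim of [1]; see Remark 2.

Several classical ideas enter the proofs. In recursive identification, convergence is governed by positive realness of a transfer function [9], and locally by its values at certain poles [10]. We find the same mechanism here by using Kalman's return-difference identity [11]. Conformal maps have long been used to compute sharp robustness margins [12], and our scalar estimate is a form of Bode's gain–phase relation. The matrix estimate concerns holomorphic maps into the quantum annulus [13]. To our knowledge, this estimate and the learning thresholds are new.

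Section II formulates the problem and Section III solves it. Section IV gives examples and Section V concludes. The lemmas are proved in the appendices.

## II. Problem Formulation

We write $\mathbb D$ for the open unit disc, $\sigma(\cdot)$ for the spectrum, $\rho(\cdot)$ for the spectral radius, and $\operatorname{Re}M=(M+M^*)/2$. A holomorphic function is called *real* if its Taylor coefficients at zero are real.

Consider the game of [1] with $n\ge2$ players and uncoupled dynamics
$$x^i_{t+1}=Ax^i_t+Bu^i_t+w^i_t,\qquad x^i_t\in\mathbb R^{d_x},\quad u^i_t\in\mathbb R^{d_u}.$$
Let $\bar x_t$ and $\bar u_t$ be the population averages. Given $\gamma\in(0,1)$, player $i$ minimizes $(1-\gamma)\mathbb E\sum_t\gamma^{t-1}c^i_t$, where, omitting $t$,
$$c^i=x^{i\top}Qx^i+2x^{i\top}S^x\bar x+\bar x^\top\bar Q\bar x+u^{i\top}Ru^i+2u^{i\top}S^u\bar u+\bar u^\top\bar R\bar u .$$
All weights are symmetric. Put $Q_1=Q$, $Q_2=Q+S^x$ and $Q_3=Q+2S^x+\bar Q$, and define $R_1,R_2,R_3$ likewise. In the variables $(x^i-\bar x,\bar x)$ and $(u^i-\bar u,\bar u)$, the weights are
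$$\mathbf Q=\begin{bmatrix}Q_1&Q_2\\Q_2&Q_3\end{bmatrix},\qquad \mathbf R=\begin{bmatrix}R_1&R_2\\R_2&R_3\end{bmatrix}.$$

The noise has zero mean, is i.i.d. in time and is independent of the initial states. Both are exchangeable across players, so $\mathbb E[(x^i_t-\bar x_t)\bar x_t^\top]=0$ under a common policy. The second moments of $x_1^i-\bar x_1$, $\bar x_1$, $w_t^i-\bar w_t$ and $\bar w_t$ are denoted by $\Sigma_x,\bar\Sigma_x,\Sigma_w,\bar\Sigma_w$. They are arbitrary positive definite matrices, held fixed with the other data when $n$ varies.

A policy $\boldsymbol\theta=(\theta,\bar\theta)$ prescribes $u^i=-\theta(x^i-\bar x)-\bar\theta\bar x$. Set
$$\hat A=\sqrt\gamma A,\qquad \hat B=\sqrt\gamma B,\qquad L_\theta=\hat A-\hat B\theta .$$
A gain is *admissible* if $\rho(L_\theta)<1$. It is *stabilizing* if $\rho(A-B\theta)<1$, that is, $\rho(L_\theta)<\sqrt\gamma$. For admissible gains $\alpha,\beta$ and $j\in\{1,2,3\}$, define
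$$M_j(\alpha,\beta)=Q_j+\alpha^\top R_j\beta+L_\alpha^\top M_j(\alpha,\beta)L_\beta,\tag{1}$$
$$E_j(\alpha,\beta)=R_j\beta-\hat B^\top M_j(\alpha,\beta)L_\beta .$$
By [1, Lemma 1], written in blocks, the gradients of the learner's cost with respect to its own two gains are $2e_n\Sigma$ and $2\bar e_n\bar\Sigma$, where
$$
\begin{aligned}
e_n&=(1-\tfrac1n)E_1(\theta,\theta)+\tfrac1nE_2(\bar\theta,\theta),\\
\bar e_n&=(1-\tfrac1n)E_2(\theta,\bar\theta)+\tfrac1nE_3(\bar\theta,\bar\theta).
\end{aligned}\tag{2}
$$
Here $\bar\Sigma=(1-\gamma)\bar\Sigma_x+\gamma\bar\Sigma_w+L_{\bar\theta}\bar\Sigma L_{\bar\theta}^\top$, and $\Sigma$ solves the same equation without bars. We also allow $n=\infty$ in (2).

We study three learner–imitator methods with step size $\eta$. The first two are those of [1].

- **Natural policy gradient (NPG):** $\boldsymbol\theta\leftarrow\boldsymbol\theta-2\eta\,(e_n,\bar e_n)$.
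- **Policy gradient (PG):** $\boldsymbol\theta\leftarrow\boldsymbol\theta-2\eta\,(e_n\Sigma,\bar e_n\bar\Sigma)$.
- **Steady-state policy gradient (SPG):** PG in which each iteration starts from the stationary law of the current stabilizing policy. Thus $\bar\Sigma=\bar\Sigma_w+(A-B\bar\theta)\bar\Sigma(A-B\bar\theta)^\top$, and similarly for $\Sigma$.

An *equilibrium* is an admissible zero of $(e_n,\bar e_n)$. This is the non-standard Riccati equation of [1], [2]. When $\mathbf Q,\mathbf R\succ0$, it says that each player's policy solves the Bellman equation of its best-response problem, so it gives a subgame perfect Nash equilibrium. As in [1], $\boldsymbol\theta_n^*$ denotes the equilibrium obtained as the limit of the finite-horizon solutions.

Let $\mathcal J_n$ be the Jacobian at $\boldsymbol\theta^*_n$ of the field multiplying $-2\eta$ in a given method. We call $\boldsymbol\theta_n^*$ *learnable* if every eigenvalue of $\mathcal J_n$ has positive real part, and *unlearnable* if some eigenvalue has negative real part.

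**Remark 1.** A learnable equilibrium is locally exponentially stable for all small $\eta$. An unlearnable one is unstable for every $\eta>0$. For small $\eta$, it attracts only a null set of initial policies. This follows from the center-stable manifold theorem, as in [5], because the update is a rational map whose Jacobian determinant is not identically zero.

The *coupling ratio* $\kappa\ge1$ is the least value of $b/a$ over $0<a\le b$ such that
$$aQ_1\preceq Q_2\preceq bQ_1,\qquad aR_1\preceq R_2\preceq bR_1.\tag{3}$$

**Problem 1.** Given $\gamma$ and $d_u$, find the largest coupling ratio that guarantees learnability in large populations, whatever the state dimension and the dynamics.

### A. Main challenges and contributions

The first challenge is that the update does not descend a common objective, so single-agent arguments do not apply. The second is that (3) bounds only the gain of the relevant transfer function, whereas learning depends on its phase. For vector actions, the scalar gain–phase relation is unavailable, and the answer is in fact different. The third is that sharpness requires realizing extremal analytic functions by games with positive definite weights and stabilizing equilibria. We address these in turn and solve Problem 1 in closed form.

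## III. Main Results

For $j=1,2$, let $P_j$ be the stabilizing solution of
$$P_j=Q_j+\hat A^\top P_j\hat A-K_j^\top F_jK_j,\quad F_j=R_j+\hat B^\top P_j\hat B,\quad K_j=F_j^{-1}\hat B^\top P_j\hat A,$$
and write $L_j=L_{K_j}$.

**Assumption 1.** The matrices $\mathbf Q,\mathbf R,Q_2,R_2$ are positive definite, $(A,B)$ is stabilizable, and $K_1,K_2$ are stabilizing.

This is the setting with decoupled Riccati equations in [1, Assumption 3], together with the positivity and stability required there.

Let $\mathsf K(k)=\int_0^{\pi/2}(1-k^2\sin^2\varphi)^{-1/2}d\varphi$, and define
$$\kappa_1(\gamma)=\exp\frac{\pi^2}{2\operatorname{artanh}\sqrt\gamma},\qquad \kappa_m(\gamma)=\exp\frac{\pi\,\mathsf K(\sqrt{1-\gamma})}{\mathsf K(\sqrt\gamma)}=\frac1{q(\gamma)}\quad(m\ge2).\tag{4}$$
Both functions decrease strictly from $\infty$ to $1$ on $(0,1)$.

### A. The transfer function of imitation

Define
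$$T(z)=I+z(K_2-K_1)(I-zL_1)^{-1}\hat B,\qquad H(z)=T(z)^\top F_2=\sum_{k\ge0}H_kz^k .$$
For $\rho(L)<1$, let $\mathcal H_L(\delta)=\sum_kH_k\delta L^k$, acting on $d_u\times d_x$ matrices. Triangularizing $L$ shows that
$$\sigma(\mathcal H_L)=\bigcup_{\lambda\in\sigma(L)}\sigma(H(\lambda)).\tag{5}$$
Let $\mathcal G_m(a,b)$ be the set of holomorphic $G:\mathbb D\to\mathbb C^{m\times m}$ with $aI\preceq G^*G\preceq bI$.

**Lemma 1 (Loop representation).** *Let Assumption 1 and (3) hold.*

1. *For every admissible $\bar\theta$, one has $E_2(K_1,\bar\theta)=\mathcal H_{L_{\bar\theta}}(\bar\theta-K_2)$.*
2. *There is $G\in\mathcal G_{d_u}(a,b)$ with $H(z)^\top=F_1^{1/2}G(0)^*G(z)F_1^{1/2}$.*
3. *For $n=\infty$, the only equilibrium is $(K_1,K_2)$. The NPG Jacobian there is block diagonal, with local block $\delta\mapsto F_1\delta$ and deep block $\mathcal H_{L_2}$. For PG and SPG, the blocks are $\delta\mapsto F_1\delta\Sigma$ and $\delta\mapsto\mathcal H_{L_2}(\delta)\bar\Sigma$.*

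*Proof.* See Appendix A. ∎

**Lemma 2 (Large populations).** *Under Assumption 1, $\boldsymbol\theta^*_n$ exists and is stabilizing for all large $n$, and $\boldsymbol\theta_n^*\to(K_1,K_2)$. Any fixed compact set of admissible policies contains no other equilibrium once $n$ is large.*

*Proof.* See Appendix B. ∎

It follows that $\mathcal J_n\to\mathcal J_\infty$. The local block of $\mathcal J_\infty$ is positive definite, so it remains to locate the spectrum of the deep block.

**Lemma 3 (Sharp Schwarz lemma).** *Let $m\in\mathbb N$ and $\gamma\in(0,1)$.*

1. *If $b/a\le\kappa_m(\gamma)$, then $\operatorname{Re}\,G(0)^*G(z)\succ0$ for all $G\in\mathcal G_m(a,b)$ and $|z|<\sqrt\gamma$.*
2. *If $b/a>\kappa_m(\gamma)$, then $\operatorname{Re}\,[G(0)^*G(\lambda)]_{11}<0$ for some real $G\in\mathcal G_m(a,b)$ and some $\lambda$ with $0<|\lambda|<\sqrt\gamma$.*

*Proof.* See Appendix C. ∎

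**Lemma 4 (Positivity).** *Suppose $\operatorname{Re}H(z)\succ0$ for $|z|<\sqrt\gamma$. If real matrices $L$ and $X\succ0$ satisfy $LXL^\top\prec\gamma X$, then $\operatorname{Tr}(\delta^\top\mathcal H_L(\delta)X)>0$ for every real $\delta\ne0$.*

*Proof.* See Appendix D. ∎

Call a real square matrix polynomial *$\gamma$-outer* if it is invertible for $|z|\le1/\sqrt\gamma$.

**Lemma 5 (Realization).**

1. *Let $0<a'<a\le b<b'$. Every real $G\in\mathcal G_m(a,b)$ is a locally uniform limit of $\gamma$-outer polynomials $\hat G$ with $a'I\prec\hat G^*\hat G\prec b'I$ on the unit circle.*
2. *Let $W_1,W_2$ be $m\times m$ and $\gamma$-outer, of degree less than $\ell$. Suppose $aW_1^*W_1\prec W_2^*W_2\prec bW_1^*W_1$ on the unit circle, with $a>0$. Then there is a controllable game with $d_u=m$ and $d_x=m\ell$ that satisfies Assumption 1 and satisfies (3) strictly. Its matrix $\hat A$ is the lower block shift, and*
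$$H(z)^\top=W_2(0)^\top W_2(z)W_1(z)^{-1}W_1(0),\qquad \det(I-zL_2)=\frac{\det W_2(z)}{\det W_2(0)}.\tag{6}$$
*If $W_2$ is constant, then $K_2=0$.*

*Proof.* See Appendix E. ∎

### B. Exact thresholds

**Theorem 1 (Threshold for NPG and SPG).** *Fix $\gamma\in(0,1)$ and $d_u\in\mathbb N$.*

*(a) In every game satisfying Assumption 1 with $\kappa\le\kappa_{d_u}(\gamma)$, the equilibrium $\boldsymbol\theta^*_n$ is learnable by NPG and SPG for all sufficiently large $n$.*

*(b) For every $\kappa'>\kappa_{d_u}(\gamma)$, there is a game satisfying Assumption 1, with $\kappa\le\kappa'$ and $S^x,S^u\succ0$, in which $\boldsymbol\theta_n^*$ is unlearnable by both methods for all sufficiently large $n$.*

*Proof.* (a) Lemmas 1 and 3 give $\operatorname{Re}H(z)\succ0$ for $|z|<\sqrt\gamma$. Since $\rho(L_2)<\sqrt\gamma$, (5) places the spectrum of the NPG deep block in the open right half-plane. For SPG, the stationary covariance satisfies $L_2\bar\Sigma L_2^\top\prec\gamma\bar\Sigma$. By Lemma 4, the deep block has a positive definite symmetric part. The claim follows from $\mathcal J_n\to\mathcal J_\infty$.

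(b) Choose $1<a<b<\kappa'$ with $b/a>\kappa_{d_u}(\gamma)$. Lemmas 3 and 5 give a point $\lambda$ with $0<|\lambda|<\sqrt\gamma$ and a $\gamma$-outer $\hat G$ such that
$$I\prec\hat G^*\hat G\prec\kappa'I\ \text{ on the unit circle},\qquad \operatorname{Re}\,[\hat G(0)^\top\hat G(\lambda)]_{11}<0 .$$
Let $D=\operatorname{diag}(1,\epsilon,\dots,\epsilon)$ with $\epsilon>0$. Apply Lemma 5, with bounds $1$ and $\kappa'$, to
$$W_1(z)=(1-\lambda z)(1-\bar\lambda z)D,\qquad W_2=\hat GW_1 .$$
The resulting game has $\kappa\le\kappa'$ and $S^x,S^u\succ0$. By (6), $\lambda\in\sigma(L_2)$ and $H(\lambda)^\top=D\hat G(0)^\top\hat G(\lambda)D$. For small $\epsilon$, the trace of this matrix has negative real part. By (5), so does an eigenvalue of $\mathcal H_{L_2}$.

A change of state coordinates preserves $H$, $\sigma(L_2)$ and $\kappa$. Choose coordinates in which $\|A-BK_2\|<1$, and take $\bar\Sigma_w=I-(A-BK_2)(A-BK_2)^\top$. The stationary covariance is then $I$, so SPG has the same deep block as NPG. The unstable eigenvalue persists for large $n$. ∎

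When the initial distribution is fixed, PG has no such margin.

**Theorem 2 (No margin for PG).** *For every $\gamma\in(0,1)$ and $\kappa'>1$, there is a game satisfying Assumption 1, with $d_u=1$ and $\kappa\le\kappa'$, in which $\boldsymbol\theta_n^*$ is unlearnable by PG for all sufficiently large $n$.*

*Proof.* Apply Lemma 3(2) with a number close to $1$ in place of $\gamma$, and then Lemma 5(1) with the given $\gamma$. This gives a scalar $\gamma$-outer $\hat G$ with $1<|\hat G|^2<\kappa'$ on the unit circle and $\operatorname{Re}\,\hat G(0)\hat G(z_0)<0$ at some $z_0\in\mathbb D$.

Realize $W_1=\hat G$ and $W_2=1$ by Lemma 5(2), with bounds $1/\kappa'$ and $1$. Then $H=\hat G(0)/\hat G$, so $\operatorname{Re}H(z_0)<0$. Moreover $L_2=\hat A$, and the deep block is $\delta\mapsto\delta H(\hat A)\bar\Sigma$.

The matrix $H(\hat A)$ is the leading $\ell\times\ell$ section of the lower triangular Toeplitz operator $\mathcal T$ with symbol $H$. For $y=(1,\bar z_0,\bar z_0^2,\dots)^\top$, we have $y^*\mathcal Ty=H(z_0)\|y\|^2$. Truncating $y$ shows that $\operatorname{Re}H(\hat A)$ is not positive semidefinite for large $\ell$. Hence $\xi^\top H(\hat A)\xi<0$ for some real $\xi$.

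Take $\bar\Sigma_x=\bar\Sigma_w=\operatorname{diag}(1,\epsilon,\dots,\epsilon)$. Then $\bar\Sigma=\sum_k\hat A^k\bar\Sigma_w(\hat A^\top)^k\to I$ as $\epsilon\to0$, so $\xi^\top H(\hat A)\bar\Sigma\xi<0$ for small $\epsilon>0$. In the coordinates $Vx$, the deep block is right multiplication by $VH(\hat A)\bar\Sigma V^\top$. Let $V$ be invertible, with first row $\xi^\top$ and sufficiently small remaining rows. The trace of the block is then negative. ∎

### C. Small populations and regions of attraction

**Theorem 3 (Failure for every number of players).** *Fix $n\ge2$. Each game constructed in Theorems 1(b) and 2 can be rescaled, preserving $\kappa$ and Assumption 1, so that $\boldsymbol\theta_n^*$ exists, is stabilizing, and is unlearnable by the same methods. If $d_u=1$, it is the only stabilizing equilibrium.*

*Proof.* Let $N$ be large and set $s=(n-1)/(N-1)$. Replace $(Q_2,R_2)$ by $s(Q_2,R_2)$ and $(Q_3,R_3)$ by $s^2(Q_3,R_3)$. This preserves $\kappa$, the gains $K_1,K_2$ and all definiteness conditions in Assumption 1.

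Since $E_j$ is linear in $(Q_j,R_j)$, the $n$-player field (2) of the new game equals $c\,(e_N,s\bar e_N)$. Here $(e_N,\bar e_N)$ belongs to the original game and $c=(1-1/n)/(1-1/N)$. The same proportionality holds at each step of backward induction. The two games therefore have the same equilibria and the same finite-horizon gains.

The new Jacobian is $c\operatorname{diag}(I,sI)\mathcal J_N$. It has the eigenvalue $cs\mu$ exactly when
$$\det\big(\mathcal J_N-\mu\operatorname{diag}(sI,I)\big)=0 .$$
As $N\to\infty$, this polynomial in $\mu$ converges to a nonzero multiple of the characteristic polynomial of the deep block of $\mathcal J_\infty$. By Hurwitz's theorem, it has a root with negative real part for large $N$.

If $d_u=1$, controllability makes $\theta\mapsto\det(zI-A+B\theta)$ an affine bijection onto the monic polynomials of degree $d_x$. Thus $\{\theta:\rho(A-B\theta)\le1\}$ is a compact set of admissible gains. Uniqueness follows from Lemma 2. ∎

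**Remark 2.** With any stabilizing initial policy, the games of Theorem 3 with $d_u=1$ satisfy Assumptions 1 and 4–6 of [1]. The invertibility and definiteness conditions in the first of these are checked in Appendix B. Hence those assumptions do not imply the convergence to equilibrium announced in [1], even locally. The argument for [1, Theorem 2] treats the learner's gradient as the gradient of the cost of the common policy. The two differ: the learner's step lowers its cost, but the imitation that follows can raise it.

Below the threshold, the deep gain has a region of attraction that does not shrink as $\kappa$ approaches $\kappa_{d_u}(\gamma)$.

**Theorem 4 (Region of attraction).** *Let Assumption 1 hold, with $\kappa\le\kappa_{d_u}(\gamma)$, $n=\infty$ and initial local gain $K_1$. For sufficiently small $\eta$, the deep gain converges linearly to $K_2$ from every point of*

1. *any closed Frobenius ball about $K_2$ consisting of stabilizing gains, under SPG;*
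2. *any set $\{\|(\bar\theta-K_2)X^{1/2}\|_F\le r\}$, with $X\succ0$, on which $(A-B\bar\theta)X(A-B\bar\theta)^\top\prec X$, under NPG.*

*Proof.* The local gain stays at $K_1$. By Lemma 1, $\delta=\bar\theta-K_2$ is updated to $\delta-2\eta\Lambda_{\bar\theta}\delta$, where the linear operator $\Lambda_{\bar\theta}$ is continuous in $\bar\theta$. Use the Frobenius inner product for SPG and $\operatorname{Tr}(\delta^\top\delta'X)$ for NPG. Lemma 4 and compactness give $\langle\delta,\Lambda_{\bar\theta}\delta\rangle\ge c\|\delta\|^2$ and $\|\Lambda_{\bar\theta}\|\le C$ on the ball, with $c>0$. Each step therefore multiplies $\|\delta\|^2$ by at most $1-4\eta c+4\eta^2C^2$, which is less than one for small $\eta$. ∎

## IV. Numerical Examples

**Example 1.** Evaluating (4) gives the following thresholds.

| $\gamma$ | 0.5 | 0.9 | 0.99 | 0.999 |
|---|---|---|---|---|
| $d_u=1$ | 270 | 15.1 | 5.20 | 3.29 |
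| $d_u\ge2$ | $e^\pi\approx23.1$ | 7.13 | 3.81 | 2.77 |

For instance, let $\gamma=0.9$, $0\preceq S^x\preceq6Q$ and $0\preceq S^u\preceq6R$. Under Assumption 1, the equilibrium is learnable by NPG for large $n$, in every dimension. This becomes false if $6$ is replaced by $6.2$. The margin decays slowly with the effective horizon, since $\log\kappa_2(\gamma)\sim\pi^2/\log(16/(1-\gamma))$ as $\gamma\to1$.

**Example 2.** If $d_x=d_u=1$, then $H(L_2)=F_2(1-L_2^2)/(1-L_1L_2)>0$. For large $n$, the instability therefore cannot appear in scalar models, which are the ones simulated in [1].

**Example 3.** One more action coordinate is enough. Let $\gamma=4/5$, $A=1$, $B=[1\;\;0]$, $Q_1=Q_2=3/4$ and
$$R_1=\begin{bmatrix}197&-14\\-14&1\end{bmatrix},\qquad R_2=\begin{bmatrix}5&2\\2&1\end{bmatrix},$$
with $Q_3,R_3$ large enough that $\mathbf Q,\mathbf R\succ0$. Direct substitution gives $P_1=P_2=5/4$, $K_1=(1/2,\,7)^\top$, $K_2=(1/2,\,-1)^\top$ and $A-BK_j=1/2$. Hence
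$$H(L_2)=F_2+\tfrac12B^\top(K_2-K_1)^\top F_2=\begin{bmatrix}-2&-2\\2&1\end{bmatrix},$$
with eigenvalues $(-1\pm i\sqrt7)/2$. Since $\bar\Sigma$ is a positive scalar, the equilibrium is unlearnable by all three methods for large $n$.

## V. Conclusions

In cost-coupled LQ deep structured games, learning by imitation is governed by a ratio of two spectral factors evaluated at the closed-loop poles. This yields exact, dimension-free thresholds for natural and steady-state policy gradient, and shows that policy gradient from a fixed initial distribution has no margin.

The negative results hold for every number of players. The positive results concern large populations, with a required size that depends on the game, and they do not assert convergence from every stabilizing policy. The best threshold for a prescribed state dimension remains open.

## Appendix A: Proof of Lemma 1

For $j=1,2$, expanding and using the Riccati equation gives
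$$Q_j+\alpha^\top R_j\beta+L_\alpha^\top P_jL_\beta-P_j=(\alpha-K_j)^\top F_j(\beta-K_j).$$
Combining this with (1),
$$M_j(\alpha,\beta)-P_j=\sum_{k\ge0}(L_\alpha^\top)^k(\alpha-K_j)^\top F_j(\beta-K_j)L_\beta^k .$$
Since $R_j\beta-\hat B^\top P_jL_\beta=F_j(\beta-K_j)$, we obtain
$$E_j(\alpha,\beta)=F_j(\beta-K_j)+\sum_{k\ge0}\hat B^\top(L_\alpha^\top)^k(K_j-\alpha)^\top F_j(\beta-K_j)L_\beta^{k+1}.\tag{7}$$
Part 1 is the case $j=2$, $\alpha=K_1$.

For part 2, let $|z|=1$ and let complex vectors $x,u$ satisfy $\hat Ax+\hat Bu=x/z$. The terms in $P_j$ cancel on completing the square, which leaves Kalman's identity
$$x^*Q_jx+u^*R_ju=(u+K_jx)^*F_j(u+K_jx).\tag{8}$$
Given $v$, take $x=z(I-zL_1)^{-1}\hat Bv$ and $u=v-K_1x$. Then $u+K_1x=v$ and $u+K_2x=T(z)v$. By (3) and (8),
$$aF_1\preceq T^*F_2T\preceq bF_1\quad\text{on the unit circle.}$$
Also, $\det T(z)=\det(I-zL_2)/\det(I-zL_1)$. Hence $G=F_2^{1/2}TF_1^{-1/2}$ and $G^{-1}$ are holomorphic on the closed disc. The maximum principle, applied to both, gives $G\in\mathcal G_{d_u}(a,b)$. Finally, $F_1^{1/2}G(0)^*G(z)F_1^{1/2}=F_2T(z)=H(z)^\top$.

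For part 3, $E_1(\theta,\theta)=0$ makes $M_1(\theta,\theta)$ a stabilizing solution of the first Riccati equation, so $\theta=K_1$. Since $H$ is invertible on $\mathbb D$, part 1 and (5) then force $\bar\theta=K_2$. By (7), $E_1(\theta,\theta)=F_1(\theta-K_1)+O(\|\theta-K_1\|^2)$, and $E_2(\theta,K_2)=0$ for every admissible $\theta$. These facts and part 1 give the NPG Jacobian. For PG and SPG, the derivatives of the covariances do not contribute, because they multiply $e_\infty=\bar e_\infty=0$. ∎

## Appendix B: Proof of Lemma 2

The field (2) is analytic in the admissible policy and affine in $\varepsilon=1/n$. At $\varepsilon=0$, it has exactly one zero, which is nondegenerate by Lemma 1 and (5). The implicit function theorem gives a locally unique branch of zeros through $(K_1,K_2)$. On a fixed compact set, there are no other zeros for small $\varepsilon$. It remains to identify this branch with the finite-horizon limit.

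Backward induction [2] iterates a map $\Psi_\varepsilon$ on symmetric block matrices $\mathbf M$, starting from zero. It first solves the linear equations $e_n=\bar e_n=0$ for the gains, with $M^{11},M^{12},M^{21},M^{22}$ in place of $M_1(\theta,\theta)$, $M_2(\theta,\bar\theta)$, $M_2(\bar\theta,\theta)$, $M_3(\bar\theta,\bar\theta)$. It then updates these blocks by the right side of (1).

At $\varepsilon=0$, the coefficient matrices of the linear equations are $R_1+\hat B^\top M^{11}\hat B$ and $R_2+\hat B^\top M^{12}\hat B$. The block $M^{11}$ follows the Riccati recursion for $(Q_1,R_1)$. Since $R_2\bar\theta=\hat B^\top M^{12}L_{\bar\theta}$, the update of $M^{12}$ reduces to $Q_2+\hat A^\top M^{12}L_{\bar\theta}$. This is the Riccati recursion for $(Q_2,R_2)$.

Thus both coefficient matrices stay positive definite, and the gains tend to $K_1,K_2$. The block $M^{22}$ converges as well, because it follows a linear recursion whose coefficients converge to stable ones. At the limit, the derivative of $\Psi_0$ is block triangular, with diagonal blocks of the form $Y\mapsto L_j^\top YL_j$. Its spectral radius is less than one.

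In a suitable norm, there is therefore a closed ball around this limit that $\Psi_\varepsilon$ contracts into itself for all small $\varepsilon$. The orbit of zero enters its interior in finitely many steps when $\varepsilon=0$, and hence also for small $\varepsilon$. The orbit then converges to a fixed point, continuous in $\varepsilon$, whose gains lie on the branch above.

The coefficient matrices remain invertible along this orbit and at its limit. Each player's one-step problem is strictly convex, since $\mathbf R\succ0$ and $\mathbf M\succeq0$. These are the remaining conditions in [1, Assumption 1]. ∎

## Appendix C: Proof of Lemma 3

Write $\kappa=b/a$, and scale $G$ so that $ab=1$. In part 1 we may assume $\kappa=\kappa_m(\gamma)$, since widening $[a,b]$ enlarges the class.

**Scalar case.** Put $\tau=\frac14\log\kappa$ and $f=\log G$, so that $|\operatorname{Re}f|\le\tau$. If $f$ is not constant, then $g=\tan(\pi f/(4\tau))$ maps $\mathbb D$ into itself. The Schwarz–Pick lemma and $|1+g^2|\ge1-|g|^2$ give $|f'(z)|\le(4\tau/\pi)/(1-|z|^2)$. For $|z|<\sqrt\gamma$, it follows that
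$$|\operatorname{Im}(f(z)-f(0))|\le\frac{\log\kappa}{\pi}\operatorname{artanh}|z|<\frac\pi2 .$$
This proves part 1.

For part 2, take $G(z)=\exp(\pi^{-1}\log\kappa\,\arctan z)$. It belongs to the class because $|\operatorname{Re}\arctan z|<\pi/4$ on $\mathbb D$. Its argument at $z=iy$ is $\pi^{-1}\log\kappa\,\operatorname{artanh}y$. If $\kappa>\kappa_1(\gamma)$, this crosses $\pi/2$ at some $y<\sqrt\gamma$.

**An ellipse.** For $m\ge2$, consider
$$\Omega=\big\{t\in\mathbb C:\ |t|+|1-t|<\tfrac12(\kappa^{1/2}+\kappa^{-1/2})\big\}.$$
Let $\psi:\mathbb D\to\Omega$ be the conformal map with $\psi(0)=1$ and $\psi'(0)<0$. By symmetry, $\psi$ is real and decreasing on $(-1,1)$. Define $r\in(0,1)$ by $\psi(r)=0$. Then $\psi$ maps $\mathbb D\setminus[0,r]$ onto $\Omega\setminus[0,1]$.

The map $\zeta\mapsto(\zeta+1)^2/(4\zeta)$ takes the annulus $1<|\zeta|<\sqrt\kappa$ conformally onto $\Omega\setminus[0,1]$. The Grötzsch ring $\mathbb D\setminus[0,r]$ is conformally equivalent to the annulus $1<|\zeta|<e^{\mu(r)}$, where $\mu(r)=\frac\pi2\mathsf K(\sqrt{1-r^2})/\mathsf K(r)$; see [14]. Equivalent annuli have equal ratios of radii, so
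$$\kappa=e^{2\mu(r)}=\kappa_2(r^2).\tag{9}$$

**Matrix case, part 1.** Here $r=\sqrt\gamma$ by (9). Suppose the claim fails. By continuity, there are a unit vector $\xi$ and a point $z_0$ with $0<|z_0|<r$ such that
$$\operatorname{Re}\,\xi^*G(0)^*G(z_0)\xi=0 .$$
Rotate the variable so that $z_0>0$. Replace $G(z)$ by $G(z)\oplus\overline{G(\bar z)}$ and $\xi$ by $(\xi,\bar\xi)/\sqrt2$. The bounds on $G$ are unchanged, and $G(0)\xi$ is now orthogonal to $G(z_0)\xi$.

Let $\Pi$ be the orthogonal projection onto the span of $G(0)\xi$, and set
$$t(z)=\xi^*G(z)^{-1}\Pi G(z)\xi .$$
This function is holomorphic, with $t(0)=1$ and $t(z_0)=0$. Put $v=G(z)\xi$ and $w=(G(z)^{-1})^*\xi$. Then $t=w^*\Pi v$ and $1-t=w^*(I-\Pi)v$, so the Cauchy–Schwarz inequality gives
$$|t|+|1-t|\le\|v\|\,\|w\|.$$
Kantorovich's inequality [15] states that $(\xi^*\Phi\xi)(\xi^*\Phi^{-1}\xi)\le(a+b)^2/(4ab)$ for a unit vector $\xi$ and $aI\preceq\Phi\preceq bI$. With $\Phi=G^*G$, it gives
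$$\|v\|\,\|w\|\le\tfrac12(\kappa^{1/2}+\kappa^{-1/2}).$$
Since $t$ is not constant, it maps $\mathbb D$ into $\Omega$. The self-map $\psi^{-1}\circ t$ of $\mathbb D$ fixes $0$ and sends $z_0$ to $r$. The Schwarz lemma gives $r\le z_0$, a contradiction.

**Matrix case, part 2.** Now $r<\sqrt\gamma$ by (9). Let $\phi(z)=(r-z)/(1-rz)$. The functions $\psi/\phi$ and $(1-\psi)/z$ are holomorphic and zero-free on $\mathbb D$, and positive on $(-1,1)$. Let $g$ and $h$ be their respective square roots that are positive there, and define
$$G(z)=\begin{bmatrix}\phi(z)g(z)&h(z)\\-zh(z)&g(z)\end{bmatrix}.$$
Then $G$ is real and $\det G=\psi+(1-\psi)=1$. The subharmonic function
$$\|G\|_F^2=(|\phi|+|\phi|^{-1})|\psi|+(|z|+|z|^{-1})|1-\psi|$$
tends to $\kappa^{1/2}+\kappa^{-1/2}$ as $|z|\to1$, so it is bounded by this value. The two eigenvalues of $G^*G$ have product one, and hence lie in $[\kappa^{-1/2},\kappa^{1/2}]=[a,b]$. For $r<\lambda<\sqrt\gamma$,
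$$[G(0)^*G(\lambda)]_{11}=r\,g(0)\,\phi(\lambda)\,g(\lambda)<0 .$$
For $m>2$, use $G\oplus I_{m-2}$. ∎

## Appendix D: Proof of Lemma 4

We use the operator Poisson kernel, as in a standard proof of von Neumann's inequality. Put $Y=\delta X^{1/2}$ and $C=X^{-1/2}LX^{1/2}$. The hypothesis gives $\|C\|<\sqrt\gamma$. Choose $r$ with $\|C\|<r<\sqrt\gamma$, set $D_t=e^{-it}C/r$, and define
$$\mathcal P_t=(I-D_t)^{-1}+(I-D_t^*)^{-1}-I=(I-D_t)^{-1}(I-D_tD_t^*)(I-D_t^*)^{-1}\succ0 .$$
For $k\ge0$, the coefficient of $e^{-ikt}$ in $\mathcal P_t$ is $(C/r)^k$. Therefore
$$\operatorname{Tr}(\delta^\top\mathcal H_L(\delta)X)=\sum_k\operatorname{Tr}(Y^\top H_kYC^k)=\frac1{2\pi}\int_0^{2\pi}\operatorname{Tr}\big(Y^\top H(re^{it})Y\mathcal P_t\big)\,dt .$$
The integrand has positive real part, because $\operatorname{Re}H(re^{it})\succ0$ and $Y\mathcal P_t^{1/2}\neq0$. ∎

## Appendix E: Proof of Lemma 5

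**Part 1.** Replacing $G(z)$ by $G(sz)$ with $s\uparrow1$, we may assume that $G$ and $G^{-1}$ are holomorphic near the closed disc. Let $Y_k$ be the Taylor polynomials of $G'G^{-1}$, and solve
$$G_k'=Y_kG_k,\qquad G_k(0)=G(0).$$
Each $G_k$ is real and entire, and is invertible everywhere by Liouville's formula. Gronwall's inequality along radii gives $G_k\to G$ uniformly on the closed unit disc. A sufficiently long Taylor polynomial of $G_k$ is invertible for $|z|\le1/\sqrt\gamma$. For large $k$, it also satisfies the required strict bounds.

**Part 2.** Let $\hat A$ be the lower block shift on $(\mathbb R^m)^\ell$, and let $\hat B$ be the inclusion of the first block. This pair is controllable, and
$$Z(z):=z(I-z\hat A)^{-1}\hat B=[zI,\ z^2I,\ \dots,\ z^\ell I]^\top .$$

We first represent spectra by positive definite weights. Let $\Phi$ be a matrix trigonometric polynomial with real coefficients and degree less than $\ell$, positive definite on the unit circle. Choose $c>0$ with $\Phi\succ c(\ell+1)I$ there. The matrix Fejér–Riesz theorem [16] factors any positive semidefinite trigonometric polynomial as $V^*V$, with $V$ a polynomial of no greater degree. Write $\Phi-c(\ell+1)I=V^*V$ with $V=\sum_{k<\ell}V_kz^k$. Since $Z^*Z=\ell I$ on the circle,
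$$\Phi=R_\Phi+Z^*Q_\Phi Z,\qquad R_\Phi=cI,\quad Q_\Phi=[V_0\cdots V_{\ell-1}]^*[V_0\cdots V_{\ell-1}]+cI .$$
Because $\Phi$ has real coefficients, we may replace $Q_\Phi$ by its entrywise real part, which is still positive definite.

Put $\Phi_j=W_j^*W_j$. Represent $\Phi_2-a\Phi_1$ by $(Q_+,R_+)$ and $b\Phi_1-\Phi_2$ by $(Q_-,R_-)$. Define
$$Q_1=\frac{Q_++Q_-}{b-a},\qquad Q_2=\frac{bQ_++aQ_-}{b-a},$$
and define $R_1,R_2$ likewise. Then (3) holds strictly, and $\Phi_j=R_j+Z^*Q_jZ$. Choose $Q_3,R_3$ large enough that $\mathbf Q,\mathbf R\succ0$.

Let $T_j=I+K_jZ$. Identity (8), with $x=Zu$, gives $\Phi_j=T_j^*F_jT_j$ on the circle. Moreover, $\det T_j=\det(I-zL_j)$ has no zero on the closed disc. Thus $F_j^{1/2}T_jW_j^{-1}$ is holomorphic and invertible on the closed disc, and unitary on its boundary. By the maximum principle applied to it and its inverse, it is unitary throughout, hence constant. Evaluating at zero gives
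$$T_j=W_j(0)^{-1}W_j,\qquad F_j=W_j(0)^\top W_j(0).$$

The nonzero eigenvalues of $L_j$ are therefore the reciprocals of the zeros of $\det W_j$. They have modulus less than $\sqrt\gamma$, so Assumption 1 holds. Since $z(I-zL_1)^{-1}\hat B=ZT_1^{-1}$, we have $T=T_2T_1^{-1}$, and (6) follows. If $W_2$ is constant, then $K_2Z\equiv0$, so $K_2=0$. ∎
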